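# Policy Improvement Beyond the Quadratic Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee behind trust region policy optimization says that a candidate policy attains its surrogate value up to a penalty of order $\alpha^2$, where $\alpha$ is its total variation distance from the current policy. We show that the same surrogate value can be attained with a much smaller penalty. It suffices to rescale the step during execution by one running scalar, computed from the two policies alone. If no action loses more than a fraction $1/k$ of its probability, the penalty has order $\alpha^{k+1}$, and we determine its exact worst-case value. For arbitrary policies at KL divergence $\delta$, the penalty falls from order $\delta$ to order $\delta^{3/2}$. For bounded probability ratios it is exponentially small. The guaranteed improvement per update thereby becomes linear in the surrogate gain, up to a necessary logarithm, instead of quadratic. For a candidate run without rescaling, we replace the largest advantage in the leading term of the penalty by the root mean square advantage, with the optimal constant.

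## 1 Introduction

Refinements of the policy improvement bound of Schulman et al. (2015) are mostly of three kinds: (1) those that replace a maximum over states by an average (Achiam et al., 2017; Metelli et al., 2018); (2) those that exploit mixing of the Markov chain (Zhang & Ross, 2021; Dai & Gluzman, 2021); and (3) those that improve the dependence on the horizon (Li et al., 2025; Qi et al., 2026).

In all of them the penalty is at best quadratic in the size of the step, because the error being bounded really is quadratic. This limits what such a bound can certify. A direction with a small surrogate gain $G$ permits a step of size proportional to $G$, and so an improvement proportional to $G^2$.

We show that the quadratic error comes from the way the step is executed. The surrogate adds the changes made at different timesteps, whereas running the candidate policy multiplies them. We construct a *budgeted policy* under which they add for as long as the probabilities stay nonnegative. It uses no rewards, value functions or model. We prove three improvement bounds for this policy, and then a sharper bound for the unmodified candidate. From these we derive a monotone algorithm with larger certified steps. Last, we give examples in which no policy at all comes substantially closer to the surrogate value.

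## 2 Preliminaries

We work with a finite Markov decision process (MDP) with reward $r(s)$, initial distribution $\rho_0$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $z^\pm=\max(\pm z,0)$. The return of a policy is $\eta(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t)$, and $\eta^*$ is the largest return of any policy, including policies with memory.

Fix a stationary current policy $\pi$, with value functions $V_\pi,Q_\pi$, advantage $A_\pi=Q_\pi-V_\pi$, and visitation frequencies $\rho_\pi(s)=\sum_t\gamma^t\Pr_\pi(s_t=s)$. Every policy $\pi'$ satisfies
$$\eta(\pi')=\eta(\pi)+\mathbb E_{\pi'}\sum_{t\ge0}\gamma^tA_\pi(s_t,a_t)\tag{1}$$
(Kakade & Langford, 2002). The proof telescopes the terms $r(s_t)+\gamma V_\pi(s_{t+1})-V_\pi(s_t)$, so it also applies when $\pi'$ has memory.

For a stationary candidate $\tilde\pi$, the surrogate objective is
$$L_\pi(\tilde\pi)=\eta(\pi)+\sum_s\rho_\pi(s)\bar A(s),\qquad \bar A(s)=\sum_a\big(\tilde\pi(a|s)-\pi(a|s)\big)A_\pi(s,a).$$
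Let $\alpha(s)=\frac12\sum_a|\tilde\pi(a|s)-\pi(a|s)|$, and define
$$\alpha=\max_s\alpha(s),\qquad \delta=\max_sD_{\rm KL}\big(\pi(\cdot|s)\,\|\,\tilde\pi(\cdot|s)\big),$$
$$\epsilon=\max_{s,a}|A_\pi(s,a)|,\qquad \omega=\max_{s,a,a'}\big(A_\pi(s,a)-A_\pi(s,a')\big)\le2\epsilon .$$
Statements involving $\delta$ assume that it is finite. Pinsker's inequality gives $\alpha\le\sqrt{\delta/2}$.

Theorem 1 of Schulman et al. (2015) and its KL form state that
$$\eta(\tilde\pi)\ \ge\ L_\pi(\tilde\pi)-\frac{4\epsilon\gamma}{(1-\gamma)^2}\,\alpha^2\ \ge\ L_\pi(\tilde\pi)-\frac{4\epsilon\gamma}{(1-\gamma)^2}\,\delta.\tag{2}$$

To see where this penalty comes from, define along a trajectory of $\pi$
$$x_t=\frac{\tilde\pi(a_t|s_t)}{\pi(a_t|s_t)}-1,\qquad Z_t=\prod_{i<t}(1+x_i),\qquad Y_t=1+\sum_{i<t}x_i .$$
Write $\tilde\pi\ll\pi$ if $\tilde\pi$ only uses actions that $\pi$ uses. In that case
$$\eta(\tilde\pi)=\mathbb E_\pi\sum_t\gamma^tZ_t\,r(s_t),\qquad L_\pi(\tilde\pi)=\mathbb E_\pi\sum_t\gamma^tY_t\,r(s_t).\tag{3}$$
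The first identity is importance sampling. In the second, the terms containing $x_i$ sum to $\gamma^i\,\mathbb E_\pi[x_i(Q_\pi(s_i,a_i)-r(s_i))]=\gamma^i\,\mathbb E_\pi\bar A(s_i)$. Thus the penalty pays for the difference between the product $Z_t$ and the sum $Y_t$.

## 3 Higher-Order Improvement Guarantees for General Stochastic Policies

The sum $Y_t$ is itself the likelihood ratio of a policy, namely $\pi+(\tilde\pi-\pi)/Y_t$, as long as that expression is a probability distribution. We call the running likelihood ratio the *budget*. When the budget is too small, we move only as much probability as it allows.

**Definition 1.** At a state $s$, let $g=(\tilde\pi-\pi)^+$ and $h=(\pi-\tilde\pi)^+$, viewed as vectors indexed by actions. Each has total mass $\alpha(s)$. For a budget $w\in[0,\infty)$, put
$$h_w=\min(h,\,w\pi),\qquad c=\frac{\sum_ah_w(a)}{\alpha(s)}\in[0,1],\qquad \Delta_w=c\,g-h_w,$$
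with $c=1$ if $\alpha(s)=0$. The *budgeted policy* $\hat\pi$ starts from $w_0=1$ and repeats
$$a_t\sim\pi(\cdot|s_t)+\frac{\Delta_{w_t}(\cdot|s_t)}{w_t},\qquad w_{t+1}=w_t+\frac{\Delta_{w_t}(a_t|s_t)}{\pi(a_t|s_t)}.\tag{4}$$
If $w_t=0$, or once an action with $\pi(a_t|s_t)=0$ has been drawn, it follows $\pi$ forever.

Equation (4) defines a distribution, because $\Delta_w$ sums to zero and $h_w\le w\pi$. When $h\le w\pi$, we simply have $\Delta_w=\tilde\pi-\pi$. Our principal result is the following.

**Theorem 1.** *Let $k\ge1$ be an integer such that $\tilde\pi(a|s)\ge(1-1/k)\,\pi(a|s)$ for all $s,a$. Then*
$$\big|\eta(\hat\pi)-L_\pi(\tilde\pi)\big|\ \le\ \frac{\omega\alpha}{1-\gamma}\left(\frac{\gamma k\alpha}{1-\gamma+\gamma k\alpha}\right)^{k}.\tag{5}$$

Every pair of policies satisfies the hypothesis with $k=1$, and the penalty is then at most half of the first penalty in (2). Each further unit of $k$ raises the order by one. For example, probability ratios of at least $0.8$ give a penalty of order $\alpha^6$. Section 7 shows that (5) is exact for all $\gamma$, $k$ and $\alpha$.

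For the KL divergence, the order improves with no assumption on the ratios.

**Theorem 2.** *For every pair $\pi,\tilde\pi$,*
$$\big|\eta(\hat\pi)-L_\pi(\tilde\pi)\big|\ \le\ \frac{6\,\omega\gamma}{(1-\gamma)^2}\,\delta^{3/2}.\tag{6}$$

When the ratios are bounded on both sides, as the clipping of Schulman et al. (2017) encourages, gains and losses of budget largely cancel.

**Theorem 3.** *Let $k\ge1$ be an integer such that $|\tilde\pi(a|s)-\pi(a|s)|\le\pi(a|s)/k$ for all $s,a$. Then*
$$\big|\eta(\hat\pi)-L_\pi(\tilde\pi)\big|\ \le\ \frac{\omega\alpha}{1-\gamma}\,\beta^{\,k-1},\qquad \beta=\frac{1-\sqrt{1-\gamma^2}}{\gamma}\le e^{-\sqrt{2(1-\gamma)}}.\tag{7}$$

In particular, if $\pi$ has full support, the error vanishes faster than every power of the step size. As a numerical illustration, take $\gamma=0.99$, $k=50$ and $\alpha=0.01$. The first penalty in (2) is $3.96\,\epsilon$, while the penalty in (7) is less than $0.002\,\epsilon$.

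The three theorems are proved in Appendix A. They rest on the identity
$$\eta(\hat\pi)=\eta(\pi)+\mathbb E_\pi\sum_t\gamma^t\sum_a\Delta_{w_t}(a|s_t)\,A_\pi(s_t,a),\tag{8}$$
in which $w_t$ is computed along trajectories of the *current* policy. Each inner sum is at most $\omega\alpha(s_t)$ in absolute value. The true return of $\hat\pi$ is therefore an on-policy expectation with bounded terms and no products of importance weights.

## 4 A Bound for the Unmodified Candidate

The guarantee for $\tilde\pi$ itself can also be sharpened. Define the on-policy mean square advantage
$$\sigma^2=(1-\gamma)\sum_s\rho_\pi(s)\sum_a\pi(a|s)A_\pi(s,a)^2\ \le\ \epsilon^2 .$$

**Theorem 4.** *For every pair $\pi,\tilde\pi$,*
$$\big|\eta(\tilde\pi)-L_\pi(\tilde\pi)\big|\ \le\ \frac{2\sqrt\gamma\,\sigma}{(1-\gamma)^{3/2}}\,\delta+\frac{5\,\epsilon}{(1-\gamma)^2}\,\delta^{3/2}.\tag{9}$$

The proof is in Appendix B. The largest advantage, which may come from a single rarely used action, now appears only in the higher-order term. The coefficient of $\delta$ cannot be lowered for any $\gamma$ (Section 7). Comparing (9) with (6), the budget removes this leading term entirely.

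## 5 Policy Iteration with Larger Steps

To iterate the update, we convert $\hat\pi$ to a stationary policy by a standard construction (Derman & Strauch, 1966; Altman, 1999). Let
$$\hat\rho(s,a)=\sum_t\gamma^t\Pr\nolimits_{\hat\pi}(s_t=s,a_t=a),\qquad \bar\pi(a|s)\propto\hat\rho(s,a),$$
with $\bar\pi=\pi$ at unvisited states. The state marginal of $\hat\rho$ solves $\rho=\rho_0+\gamma P_{\bar\pi}^\top\rho$, where $P_{\bar\pi}$ is the transition matrix of $\bar\pi$. The unique solution is $\rho_{\bar\pi}$, so $\eta(\bar\pi)=\eta(\hat\pi)$. Hence Theorems 1–3 also hold for the stationary policy $\bar\pi$. When $\tilde\pi\ll\pi$, it is the maximum likelihood fit to the state-action pairs of $\pi$ under the weights $\gamma^tw_{t+1}$.

Let $M_\pi(\tilde\pi)$ be $L_\pi(\tilde\pi)$ minus the smallest applicable penalty among (5)–(7).

> **Algorithm 1.** Budgeted policy iteration. For $i=0,1,2,\dots$
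> 1. Evaluate $A_{\pi_i}$.
> 2. Choose a candidate $\tilde\pi$ with $M_{\pi_i}(\tilde\pi)\ge M_{\pi_i}(\pi_i)$.
> 3. Let $\pi_{i+1}$ be the stationary form of the budgeted policy for $(\pi_i,\tilde\pi)$.

The returns never decrease, since $\eta(\pi_{i+1})\ge M_{\pi_i}(\tilde\pi)\ge M_{\pi_i}(\pi_i)=\eta(\pi_i)$. Moreover, any direction of improvement meets the hypothesis of Theorem 1 once it is shortened by a factor $k$.

**Corollary 1.** *Let $\pi'$ be any stationary policy with surrogate gain $G=L_\pi(\pi')-\eta(\pi)>0$, and let $\alpha'$ be its maximal total variation distance from $\pi$. Put*
$$\kappa=\frac{\gamma\alpha'}{1-\gamma+\gamma\alpha'},\qquad \zeta=\frac{G}{\omega\alpha'H}\in(0,1],\qquad k=\left\lceil\frac{\log(2/\zeta)}{\log(1/\kappa)}\right\rceil .$$
*Then the budgeted policy for $\tilde\pi=\pi+(\pi'-\pi)/k$ satisfies $\eta(\hat\pi)-\eta(\pi)\ge G/(2k)$.*

*Proof.* The expected advantage of $\pi'$ is at most $\omega\alpha'$ at each state, so $\zeta\le1$. The candidate has $\tilde\pi\ge(1-1/k)\pi$, distance $\alpha=\alpha'/k$, and surrogate gain $G/k$. The penalty (5) equals $\omega\alpha'H\kappa^k/k$. This is at most $G/(2k)$ because $\kappa^k\le\zeta/2$. ∎

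Along the same segment, (2) certifies an improvement of at most $G^2/(16\,\epsilon\gamma H^2\alpha'^2)$. For small $G$, the guarantee thus rises from order $G^2$ to order $G/\log(1/G)$.

For example, if rewards lie in $[0,1]$, then $\omega\le H$, $\kappa\le\gamma$, and the total possible improvement is at most $H$. With the steps of Corollary 1, at most $2H\lceil H\log(2H^2/G_0)\rceil/G_0$ iterations can have surrogate gain at least $G_0\in(0,H^2]$. The quadratic certificate gives a count of order $G_0^{-2}$.

## 6 Connections with Prior Work

Kakade and Langford (2002) proved the quadratic bound for mixture policies. Pirotta et al. (2013) and Schulman et al. (2015) treated general pairs, and the factor in parentheses in (5) appears, for $k=1$, in the coupling proof of the latter. Achiam et al. (2017) introduced the average total variation distance, and Metelli et al. (2018) combined it with the range of $\bar A$.

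For finite horizon $T$ and returns in $[0,1]$, Li et al. (2025) obtained a penalty of order $T^{3/2}\delta$, so the horizon exponent $3/2$ in (9) is theirs. Theorem 4 adds the dependence on $\sigma$ and the exact constant. The penalty (6) is smaller than $\omega H^{3/2}\delta$ by a further factor of order $\sqrt{H\delta}$. This factor is below one in the whole range where $\omega H^{3/2}\delta$ improves on the trivial order $\omega H\sqrt\delta$.

The additive form of the surrogate in (3) is used by Li et al. (2025) and Qi et al. (2026). Tang et al. (2020) obtain higher-order remainders by adding multi-step terms to the surrogate. We keep the first-order surrogate and change the execution instead. Ao et al. (2026) prove improvement for a particular statewise optimal policy under ratio bounds, whereas Theorem 3 covers every candidate that satisfies the bounds.

Suppose that $\pi$ and $\pi'$ have disjoint supports and $\tilde\pi=\pi+(\pi'-\pi)/k$. Then $\hat\pi$ follows $\pi'$ exactly once, at a uniformly random time among the first $k$. Single deviations of this kind are a familiar device (Bagnell et al., 2003; Ross & Bagnell, 2014), and Definition 1 can be read as their extension to general stochastic policies.

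Our proofs borrow the convex comparison of Hoeffding (1963), the exponential martingale of ruin theory (Asmussen & Albrecher, 2010), and a Bernstein-type change of measure like that of Talebi and Maillard (2018). We prove the forms that we need.

## 7 Worst-Case Examples

We address three questions:

1. Could another policy, perhaps one that knows the MDP, come closer to the surrogate value?
2. Is the logarithm in Corollary 1 needed?
3. Could the higher orders be obtained without modifying the candidate?

Parts (a)–(c) below answer the first question, part (d) the second, and part (e) the third.

**Theorem 5.** *Fix $\gamma\in(0,1)$.*

*(a) For every $k\ge1$ and $\alpha\in(0,1/k]$, some instance satisfying the hypothesis of Theorem 1 has $\omega>0$ and $L_\pi(\tilde\pi)-\eta^*$ equal to the right side of (5).*

*(b) There are instances with $\omega>0$, $\delta\to0$ and*
$$L_\pi(\tilde\pi)-\eta^*=(1+o(1))\,\frac{\gamma\,\omega\,\delta^{3/2}}{\sqrt2\,\log(1/\delta)}.$$

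*(c) For every $k\ge1$, some instance satisfying the hypothesis of Theorem 3 has $\alpha=1/(2k)$ and $L_\pi(\tilde\pi)-\eta^*\ge\frac12\omega\alpha H\beta^k>0$.*

*(d) For every $\alpha'\in(0,1]$, there are instances of Corollary 1 with $\zeta\to0$ and $\eta^*-\eta(\pi)\le G\log(1/\kappa)/\log(1/\zeta)$.*

*(e) For every $C<2\sqrt\gamma H^{3/2}$, there are an MDP and a policy $\pi$ with full support and $\sigma>0$ such that $L_\pi(\tilde\pi)-\eta(\tilde\pi)>C\sigma\delta$ for candidates $\tilde\pi$ arbitrarily close to $\pi$.*

The constructions are given in Appendix C. They show that Theorem 1 is exact, that the exponent $3/2$ in Theorem 2 cannot be raised, and that Theorem 3 is tight within a factor $2/\beta$.

## 8 Discussion

The first-order surrogate is a much more accurate target than the quadratic bound suggests. One scalar of memory attains it up to an error of high or infinite order. Under total variation constraints, the remaining error is exactly the amount by which the surrogate can exceed the optimal return.

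Theorems 1–3 concern the budgeted policy and its stationary form, and Theorem 5(e) shows that they fail for the unmodified candidate. The stationary form depends on the dynamics and need not belong to a given parametric class, so fitting it would add an error that we have not analyzed. We also assume exact advantages and report no experiments. For the KL bound, a factor $\log(1/\delta)$ separates the upper and lower bounds, and we do not claim that the power of $1-\gamma$ in (6) is optimal.

## A Proofs of the Higher-Order Bounds

We first reduce the error to the *shortfall*, the probability that the budget prevents us from moving. We then bound the shortfall in three ways.

Throughout this appendix, expectations are under $\pi$, and $\mathbb E_t$ conditions on the history $\tau_t=(s_0,a_0,\dots,s_t)$. Let
$$y_t=x_t^-=\frac{h(a_t|s_t)}{\pi(a_t|s_t)}\in[0,1].$$
Since $h$ vanishes outside the support of $\pi$, we have $\mathbb E_ty_t=\alpha(s_t)$. The budget recursion reads
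$$w_{t+1}=(w_t-y_t)^++c_t\,x_t^+.\tag{10}$$
Since $\Delta_0=0$, a budget that reaches zero stays there. Define the shortfall by
$$e_t=\sum_a(h-h_{w_t})(a|s_t)=\mathbb E_t(y_t-w_t)^+\le\alpha .$$

**Lemma 1.** *Equation (8) holds, and $|\eta(\hat\pi)-L_\pi(\tilde\pi)|\le\omega\sum_t\gamma^t\,\mathbb Ee_t$.*

*Proof.* We claim that $\Pr_{\hat\pi}(\tau_t)=w_t\Pr_\pi(\tau_t)$ whenever $\Pr_\pi(\tau_t)>0$. This holds at $t=0$. If $w_t>0$, then (4) gives $w_t\,\hat\pi(a_t|\tau_t)=w_{t+1}\,\pi(a_t|s_t)$. If $w_t=0$, both sides of this equation vanish. The claim follows by induction.

On such a history with $w_t>0$, the expected advantage of $\hat\pi$ is $w_t^{-1}\sum_a\Delta_{w_t}(a|s_t)A_\pi(s_t,a)$. Any other history that $\hat\pi$ can produce contains an action outside the support of $\pi$. There $\hat\pi$ follows $\pi$, so its expected advantage is zero. Substituting into (1) gives (8).

The surrogate is the right side of (8) with $\tilde\pi-\pi=g-h$ in place of $\Delta_{w_t}$. The difference between these vectors is
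$$(g-h)-\Delta_{w_t}=(1-c_t)\,g-(h-h_{w_t}).$$
Both $(1-c_t)g$ and $h-h_{w_t}$ are nonnegative with total mass $e_t$. The inner product of their difference with $A_\pi(s_t,\cdot)$ is therefore at most $\omega e_t$ in absolute value. ∎

### A.1 Proof of Theorem 1

We may assume $\alpha>0$. The hypothesis gives $y_t\le1/k$, so $p:=k\alpha\le1$. Let $D_t=\sum_{i<t}y_i$. By (10) and induction, $w_t\ge(1-D_t)^+$. Hence
$$(y_t-w_t)^+\le\big(y_t-(1-D_t)^+\big)^+=(D_{t+1}-1)^+-(D_t-1)^+,$$
where the equality is checked separately for $D_t\ge1$ and $D_t<1$. Put $m_t=\mathbb E(D_t-1)^+$, so that $m_0=0$. Summation by parts gives
$$\sum_t\gamma^t\,\mathbb Ee_t\le\sum_t\gamma^t(m_{t+1}-m_t)=(1-\gamma)\sum_t\gamma^tm_{t+1}.\tag{11}$$

Let $\phi$ be convex and nondecreasing. Bounding $\phi$ by a chord and using $\mathbb E_ty_t\le\alpha$, we get
$$\mathbb E_t\,\phi(D_t+y_t)\le(1-p)\,\phi(D_t)+p\,\phi(D_t+1/k).$$
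The right side is again a convex nondecreasing function of $D_t$, so this inequality can be iterated backward in time. It yields
$$m_t\le m_t^*:=\mathbb E(B_t/k-1)^+,$$
where $B_t$ counts the successes in $t$ independent trials with success probability $p$.

Now $m^*_0=0$ and $m^*_{t+1}-m^*_t=\alpha\Pr(B_t\ge k)$. Let $T_k=\min\{t:B_t=k\}$. It is a sum of $k$ independent geometric variables, each with generating function $\gamma p/(1-\gamma+\gamma p)$ at $\gamma$. Substitute $m^*$ into the right side of (11) and undo the summation by parts:
$$\sum_t\gamma^t\,\mathbb Ee_t\le\alpha\sum_t\gamma^t\Pr(T_k\le t)=\alpha H\,\mathbb E\gamma^{T_k}=\alpha H\left(\frac{\gamma p}{1-\gamma+\gamma p}\right)^k .$$
Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2

We first show that the budget seldom falls far below one.

**Lemma 2.** *The variable $u_t=(1-w_t)^+$ satisfies $\mathbb Eu_t^2\le3t\delta$.*

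*Proof.* We begin by showing that $w_t\le Y_t^+$, by induction. If $w_t=0$, then $w_{t+1}=0$. Otherwise $w_t\le Y_t$, and (10) gives $w_{t+1}\le(w_t+x_t)^+\le Y_{t+1}^+$.

Let $\ell_t$ be the mass that $\tilde\pi(\cdot|s_t)$ places outside the support of $\pi(\cdot|s_t)$. Then
$$\mathbb E_t(Y_{t+1}-Y_t)=-\ell_t,\qquad \mathbb E_t(w_{t+1}-w_t)=-c_t\ell_t .$$
So $\mathbb Ew_t\ge\mathbb EY_t$, and therefore $\mathbb E(Y_t^+-w_t)\le\mathbb EY_t^-$.

The function $z\mapsto((1-z)^+)^2$ is $2$-Lipschitz on $[0,\infty)$. Comparing its values at $w_t$ and $Y_t^+$ gives
$$\mathbb Eu_t^2\le\mathbb E\,\Phi(Y_t),\qquad\text{where }\ \Phi(z)=\big((1-z^+)^+\big)^2+2z^- .$$
The function $\Phi$ is nonincreasing. Also $Y_t\ge1+\log Z_t$, because $x\ge\log(1+x)$.

Next, $\Phi(1-v)\le3(e^{-v}-1+v)$ for every real $v$:

- For $v\le0$, the left side is zero.
- For $0\le v\le1$, the left side is $v^2$, and $e^{-v}-1+v\ge v^2/2-v^3/6\ge v^2/3$.
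- For $v\ge1$, the left side is $2v-1$. The right side exceeds it by $3e^{-v}+v-2\ge\log3-1>0$.

Take $v=-\log Z_t$. Since $\mathbb EZ_t\le1$ and $-\mathbb E\log Z_t\le t\delta$,
$$\mathbb Eu_t^2\le3\,\mathbb E\,[Z_t-1-\log Z_t]\le3t\delta .\qquad∎$$

For $y,u\in[0,1]$ we have $(y+u-1)^+\le yu(y+u)$. Indeed, if $y+u\ge1$, then $y+u-1\le yu\le yu(y+u)$. As $w_t\ge1-u_t$, it follows that
$$e_t\le u_t\,\mathbb E_ty_t^2+u_t^2\,\mathbb E_ty_t .$$
We know that $\mathbb E_ty_t\le\sqrt{\delta/2}$. Moreover, $(x^-)^2/2\le x-\log(1+x)$ for $x>-1$, and $\mathbb E_tx_t\le0$, so $\mathbb E_ty_t^2\le2\delta$. By Lemma 2 and the Cauchy–Schwarz inequality, for every integer $t\ge0$,
$$\mathbb Ee_t\le\Big(2\sqrt{3t}+\frac{3t}{\sqrt2}\Big)\delta^{3/2}\le6\,t\,\delta^{3/2}.$$
Since $\sum_tt\gamma^t=\gamma H^2$, Lemma 1 gives (6). ∎

### A.3 Proof of Theorem 3

Here $|x_t|\le1/k$ and $\mathbb E_tx_t=0$. Let $T=\min\{t:Y_t<1/k\}$, with the convention $\gamma^\infty=0$. Whenever $w_t\ge1/k$ we have $h\le w_t\pi$, so $e_t=0$ and $w_{t+1}=w_t+x_t$. By induction, $w_t=Y_t$ and $e_t=0$ for all $t<T$. Therefore
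$$\sum_t\gamma^t\,\mathbb Ee_t\le\alpha H\,\mathbb E\gamma^T .$$

By convexity, $\mathbb E_t\beta^{kx_t}\le(\beta+\beta^{-1})/2=1/\gamma$. Thus $\gamma^t\beta^{kY_t}$ is a nonnegative supermartingale with initial value $\beta^k$. When $T$ is finite, $\beta^{kY_T}\ge\beta$. Optional stopping gives $\mathbb E\gamma^T\le\beta^{k-1}$, and Lemma 1 gives (7).

For the estimate on $\beta$, put $z=\sqrt{2(1-\gamma)}$. Then $\cosh z\le e^{z^2/2}=e^{1-\gamma}\le1/\gamma=\cosh(\log\beta)$, so $\beta\le e^{-z}$. ∎

## B Proof of the Bound for the Unmodified Candidate

**Lemma 3.** *Let $\mu,\mu'$ be distributions on a finite set with $D_{\rm KL}(\mu\|\mu')\le K$. If $|f-\mathbb E_\mu f|\le b$ everywhere, then*
$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le\sqrt{2K\operatorname{Var}_\mu f}+bK .$$

*Proof.* Fix $\theta>b$ and let $X=(f-\mathbb E_\mu f)/\theta\ge-b/\theta$. Integrating $z/(1+z)$ from $0$ to $X$ shows that
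$$X-\log(1+X)\le\frac{X^2}{2(1-b/\theta)}.$$
By Jensen's inequality,
$$\mathbb E_{\mu'}X\ge\log\mathbb E_{\mu'}(1+X)\ge\log\mathbb E_\mu\Big[\frac{\mu'}{\mu}(1+X)\Big]\ge\mathbb E_\mu\log(1+X)-K .$$
Together these give
$$\mathbb E_\mu f-\mathbb E_{\mu'}f\le\theta K+\frac{\operatorname{Var}_\mu f}{2(\theta-b)}.$$
Take the infimum over $\theta>b$, and repeat the argument with $-f$. ∎

*Proof of Theorem 4.* Let $d=(1-\gamma)\rho_\pi$ and $\tilde d=(1-\gamma)\rho_{\tilde\pi}$. By (1),
$$\eta(\tilde\pi)-L_\pi(\tilde\pi)=H\big(\mathbb E_{\tilde d}\bar A-\mathbb E_d\bar A\big).$$
By the chain rule and data processing, the laws of $s_t$ under $\pi$ and $\tilde\pi$ have KL divergence at most $t\delta$. Joint convexity then gives $D_{\rm KL}(d\|\tilde d)\le\gamma H\delta$.

Applied to the two action distributions at $s$, Lemma 3 gives
$$|\bar A(s)|\le\sqrt{2\delta\operatorname{Var}_{a\sim\pi}A_\pi(s,a)}+\epsilon\delta .$$
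Hence $\sqrt{\operatorname{Var}_d\bar A}\le\sqrt{2\delta}\,\sigma+\epsilon\delta$, by Minkowski's inequality. We also have $|\bar A|\le2\epsilon\alpha\le\epsilon\sqrt{2\delta}$. A second application of Lemma 3, now to $d$ and $\tilde d$ with $b=2\epsilon\sqrt{2\delta}$, yields
$$|\eta(\tilde\pi)-L_\pi(\tilde\pi)|\le H\Big[\sqrt{2\gamma H\delta}\,\big(\sqrt{2\delta}\,\sigma+\epsilon\delta\big)+2\sqrt2\,\gamma H\epsilon\,\delta^{3/2}\Big].$$
This is at most $2\sqrt\gamma H^{3/2}\sigma\delta+3\sqrt2\,\epsilon H^2\delta^{3/2}$, which implies (9). ∎

## C Construction of the Worst-Case Examples

In each example, $\bot$ is an absorbing state. Rewards that are not specified are zero, and the two policies agree wherever they are not specified.

**Part (a).** Put $p=k\alpha$ and $\kappa=\gamma p/(1-\gamma+\gamma p)$. The states are $0,\dots,k+1$ and $\bot$. The process starts at $0$, and $r(k+1)=-1$. At state $j$ there are three actions, leading respectively to $\min(j+1,k+1)$, to $j$, and to $\bot$. Their probabilities are
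$$\pi=(p,\ 1-p,\ 0),\qquad\tilde\pi=(p-\alpha,\ 1-p,\ \alpha).$$
The hypothesis of Theorem 1 holds, and $\eta^*=0$. We have $V_\pi(j)=-H\kappa^{k+1-j}$, so $\omega=\gamma H$. For $j\le k$,
$$\rho_\pi(j)=H(1-\kappa)\kappa^j,\qquad\bar A(j)=\omega\alpha\,\kappa^{k-j},$$
while $\rho_\pi(k+1)=H\kappa^{k+1}$ and $\bar A(k+1)=\omega\alpha$. Since $\kappa/(1-\kappa)=k\omega\alpha$,
$$\eta(\pi)=-H\kappa^{k+1}=-\omega\alpha H\kappa^k\cdot k(1-\kappa).$$
Adding the terms of the surrogate gives
$$L_\pi(\tilde\pi)=\omega\alpha H\kappa^k\big[-k(1-\kappa)+(k+1)(1-\kappa)+\kappa\big]=\omega\alpha H\kappa^k .$$

**Part (b).** For small $\delta$, define $\xi>0$ by $-\frac12\log(1-4\xi^2)=\delta$, and put $p=\delta/\log(1/\xi)$. At the initial state $0$, let
$$\pi=(p,\ 1-p,\ 0),\qquad\tilde\pi=(p\xi,\ 1-p,\ p(1-\xi)).$$
The first action leads to state $1$ and the others to $\bot$. At state $1$, let $\pi=(\frac12,\frac12,0)$ and $\tilde\pi=(\frac12-\xi,\frac12+\xi,0)$. The first action leads to an absorbing state with reward $-1$ and the others to $\bot$.

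The KL divergence equals $\delta$ at states $0$ and $1$. Also $\omega=\gamma H$ and $\eta^*=0$. Summing $\eta(\pi)$ and the contributions of the two states gives
$$L_\pi(\tilde\pi)=\gamma\omega p\Big[-\frac12+\frac{1-\xi}{2}+\xi\Big]=\frac{\gamma\omega p\xi}{2}.$$
The claim follows from $\xi\sim\sqrt{\delta/2}$ and $p\sim2\delta/\log(1/\delta)$.

**Part (c).** The actions are $\pm1$. The state is the string of actions taken so far, up to length $n$, after which the process moves to $\bot$. Let $\pi(a|s)=\frac12$ and $\tilde\pi(a|s)=(1+\lambda a)/2$, with $\lambda=1/k$. Write $S_t=\sum_{i<t}a_i$, so that $Y_t=(k+S_t)/k$. Give reward $-1$ to the strings with $k+S_t<0$. Then $\eta^*=0$, and by (3),
$$L_\pi(\tilde\pi)=\sum_{t\le n}\gamma^t\,\mathbb E_\pi Y_t^- .$$

Put $R=\sqrt{1-\gamma^2}$. Simple random walk satisfies $\sum_t\gamma^t\Pr(S_t=i)=\beta^{|i|}/R$ (Feller, 1968). Using $(1-\beta)^2/\beta=2(1-\gamma)/\gamma$, we obtain, as $n\to\infty$,
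$$L_\pi(\tilde\pi)\ \longrightarrow\ \frac1{kR}\sum_{i\ge1}i\,\beta^{k+i}=\frac{\gamma}{R}\,\alpha H\beta^k .$$

To bound $\omega$, follow the two actions at a string of length $t$ by the same independent walk $S'$. The rewards $i+1$ steps later differ only if $k+S_t+S'_i\in\{-1,0\}$. This confines $S'_i$ to two adjacent sites, so $\omega\le\gamma(1+\beta)/R$ for every $n$. Since $1+\beta<2$, the claim holds for large $n$.

**Part (d).** Use the example of part (a) with an integer $m$ in place of $k$ and with $p=\alpha'$. Take $\pi'=(0,1-p,p)$, so that $\tilde\pi=\pi+(\pi'-\pi)/m$. Because $L_\pi(\tilde\pi)\ge\eta^*$, we have $\eta^*-\eta(\pi)\le G/m$. The formulas of part (a) give
$$\zeta=\kappa^m\big(1+m(1-\kappa)\big).$$
Thus $\kappa^m\le\zeta<1$, and $\zeta\to0$ as $m\to\infty$. In particular $m\ge\log(1/\zeta)/\log(1/\kappa)$, which proves the claim.

**Part (e).** Use the states and policies of part (c), with $n\ge2$ and $\lambda\in(0,1)$ free. For $t<n$, give the string $(a_0,\dots,a_t)$ the reward $-S_ta_t/\gamma$. All future rewards have conditional mean zero under $\pi$. Hence $A_\pi(s_t,a)=-S_ta$ for $t<n$, and the advantage is zero afterward.

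Put $N_n=(1-\gamma)\sum_{t<n}t\gamma^t$. Then
$$\sigma^2=N_n,\qquad L_\pi(\tilde\pi)=0,\qquad\eta(\tilde\pi)=-\lambda^2HN_n,\qquad\delta=-\tfrac12\log(1-\lambda^2).$$
As $\lambda\to0$, the ratio $(L_\pi(\tilde\pi)-\eta(\tilde\pi))/(\sigma\delta)$ tends to $2H\sqrt{N_n}$. Since $N_n\to\gamma H$, this limit exceeds $C$ for large $n$. ∎
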